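# Simultaneous Estimation by Elimination: An Adaptive Canonical Estimator with Exact Constants

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper concerns the problem of estimating the errors of all hypotheses in a class from one labeled sample. Buescher and Kumar proved that a "smooth" estimator can do this exactly when the class can be "empirically covered," and that a two-stage canonical estimator then succeeds. The accuracy of their estimator depends on how many points are used to build the cover and on its resolution. Both are fixed in advance, although the best choices depend on the unknown distribution.

We construct an estimator that requires neither choice. For every distribution, sample size, and hypothesis, it attains the error bound given by the best resolution and the best subset of sample points for that hypothesis. Up to an explicit remainder, nothing is lost in the constant of either the approximation term or the sampling term. A matching lower bound shows that both constants are exact, even for nonsmooth estimators that are told how well the class can be covered. The characterization of Buescher and Kumar follows under weaker assumptions. We also give a problem on which the new estimator converges polynomially faster than their estimator does under any tuning.

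# 1 Introduction

An engineer comparing many candidate predictors usually has a single set of observations on which to judge them all. When the candidates are numerous, some will fit the observations well by accident, and their observed errors will mislead. The observations may nevertheless show which candidates are alike, and one reliable error estimate can then serve a whole group. Coarse groups mix good predictors with bad ones, while fine groups bring back the accidents. This paper asks how well one can do without knowing which grouping is right.

## 1.1 Smooth Simultaneous Estimation

Vapnik and Chervonenkis ([1]) determined when the observed errors converge to the true errors uniformly over a class $\mathcal H$ of hypotheses. Buescher and Kumar ([2]) allowed any *smooth* estimator, meaning one that treats two hypotheses similarly when they nearly agree on the sample. Their main result, Theorem 5.1 of [2], assumes a bounded loss and a totally bounded range for the hypotheses. For a family $\mathcal P$ of distributions, it shows that three properties are equivalent:

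- some smooth estimator is consistent over $\mathcal H$, uniformly in $\mathcal P$;
- hypotheses that nearly agree on a long sample are likely to have nearly equal errors;
- a particular canonical estimator, $f_{\rm ce}$, is smooth and consistent in the same sense.

The estimator $f_{\rm ce}$ uses the first $n$ of $m$ points to choose $N$ representatives that cover $\mathcal H$ at a resolution $\sigma$. It evaluates them on the remaining points. For losses in $[0,\lambda]$, the proof in [2] bounds its error, with probability $1-\delta$, by

$$\omega_n(\sigma)+\lambda\sqrt{\frac{\ln(2N/\delta)}{2(m-n)}}. \tag{1}$$

Here $\omega_n(\sigma)$ is the largest difference in true error between hypotheses that are $\sigma$-close on the first $n$ points.

## 1.2 Choosing the Cover

Since $\omega_n(\sigma)$ is unknown, one cannot minimize (1) over $n$ and $\sigma$. Moreover, a single cover must serve all hypotheses, although different sample points may be informative about different hypotheses.

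Empirical covers were applied to learning and model selection in [3] and by Lugosi and Nobel ([4]), who choose covering radii from the data. Their object is the risk of one selected hypothesis. Simultaneous estimation has recently been studied again as "uniform estimation." Hopkins, Kane, Lovett, and Mahajan ([5]) relate it to learning and density estimation. Devale, Devulapalli, and Hanneke ([6]) prove consistency for separable sets of mean vectors and for countable unions of estimable families. Holzman, Moran, and Shlimovich ([7]) analyze a two-stage estimator on product spaces.

There are also general methods for selecting among estimators, such as those of Yatracos ([8]) and of Goldenshluger and Lepski ([9]). They can be used to adapt to $n$ and $\sigma$, but their usual guarantees multiply the terms of (1) by constants larger than one. To our knowledge, it has not been determined whether such a loss is necessary here, or whether (1) itself is optimal.

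## 1.3 Contributions and Organization of this Paper

Our main result, Theorem 4.1, is a finite-sample bound for an estimator that does not depend on $\mathcal P$ and has no tuning parameters. The bound has the two leading terms of (1), with the same constants, and holds for all $n$ and all dyadic resolutions at once. Each hypothesis may also use its own subset of the sample points. This last feature can improve the rate itself. In Example 4.1, the error is $O(\sqrt{\ln m/m})$, whereas every tuning of $f_{\rm ce}$ has error at least of order $m^{-1/3}$.

We then prove that the bound is exact. Suppose that hypotheses take $K$ values, that losses lie in $[0,1]$, and that agreement on $n$ points determines the error to within $\eta$. When $K$ is a power of two, $\eta\le1/8$, and $1\ll n\ll m$, Theorem 5.1 shows that the best worst-case accuracy is

$$(1+o(1))\left(\eta+\sqrt{\frac{n\ln K}{2m}}\right).$$

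Our estimator attains this accuracy without knowing $n$ or $\eta$.

Section 2 gives the definitions. Section 3 develops the elimination procedure on which the estimator rests. Section 4 presents the main bound and derives the characterization of [2] from it. Section 5 contains the lower bounds, and Section 6 concludes. The longer proofs are in the Appendix.

# 2 The Estimation Problem

## 2.1 Simultaneous and Smooth Estimators

We use the model of [2]. Let $\mathcal H$ be a class of maps $h:X\to Z$, let $d$ be a pseudometric on $Z$, and let $L:Z\times Y\to[0,\infty)$ be a loss. The labeled sample $\vec s=[(x_1,y_1),\dots,(x_m,y_m)]$ is drawn independently from an unknown $P$. Put

$$\mathrm{err}(P,h)=E_PL(h(x),y),\qquad f_{\rm emp}[\vec s,h]=\frac1m\sum_{i=1}^mL(h(x_i),y_i).$$

An estimator $g$ assigns a number $g[\vec s,h]$ to each $h$. We write

$$\|g-\mathrm{err}\|=\sup_{h\in\mathcal H}|g[\vec s,h]-\mathrm{err}(P,h)|.$$

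Let $[n]=\{1,\dots,n\}$. For nonempty $I\subseteq[m]$, define

$$\rho_I(h,h')=\frac1{|I|}\sum_{i\in I}d(h(x_i),h'(x_i)).$$

**Definition 2.1.** *An estimator $g$* simultaneously estimates *$(\mathcal P,\mathcal H)$ if $\|g-\mathrm{err}\|\to0$ in probability, uniformly in $P\in\mathcal P$. It is* smooth *if for each $\theta>0$ there are numbers $\sigma(\theta,m)>0$ such that, with probability tending to one uniformly in $P\in\mathcal P$, all pairs with $\rho_{[m]}(h,h')<\sigma(\theta,m)$ satisfy $|g[\vec s,h]-g[\vec s,h']|\le\theta$.*

## 2.2 Oscillations and Covers

For $\sigma\ge0$, define the local and global *oscillations*

$$\omega_I(h,\sigma)=\sup_{h':\,\rho_I(h,h')\le\sigma}|\mathrm{err}(P,h)-\mathrm{err}(P,h')|,\qquad \omega_n(\sigma)=\sup_h\omega_{[n]}(h,\sigma).$$

These depend on both $P$ and the sample. Let $N_I(\sigma)\le\infty$ be the least number of subsets of $\rho_I$-diameter at most $\sigma$ that cover $\mathcal H$. If $Z$ is covered by $K$ sets of diameter at most $\sigma$, then $N_I(\sigma)\le K^{|I|}$.

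**Definition 2.2.** *$(\mathcal P,\mathcal H)$ can be* empirically covered *if for all $\epsilon,\delta>0$ there are $n$ and $\sigma>0$ with $\sup_{P\in\mathcal P}P^n[\omega_n(\sigma)>\epsilon]\le\delta$.*

Because $n\rho_{[n]}$ is nondecreasing in $n$, this is equivalent to Definition 5.2 of [2].

## 2.3 Other Conventions

Except in Theorem 4.2, we assume $L\le\lambda<\infty$. As in [2], we take the events under discussion to be measurable and do not consider computational cost. When $Z$ is finite and $\mathcal H$ is a countable class of measurable maps, as in Section 5, measurability is easily arranged. One chooses each cover as a function of the finite set of patterns that $\mathcal H$ realizes on the sample points involved, and always selects the hypothesis of least index from a set.

# 3 Estimating Errors over Overlapping Sets

Suppose that we are given $N$ subsets of $\mathcal H$. We want the estimate for $h$ to lie near the range of true errors on *every* given set that contains $h$. For disjoint sets, one representative from each set suffices. Overlapping sets impose competing requirements, and there may be on the order of $N^2$ intersections on which to reconcile them. A union bound over all the intersections would spoil the constant in (1).

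The procedure below avoids that union bound. It processes conflicts from largest to smallest and discards the loser of each, a device used by Mahalanabis and Štefankovič ([10]) to save computation in density estimation. Sets are charged costs satisfying a Kraft inequality, as in Barron and Cover ([11]). In this section $\lambda=1$.

**Definition 3.1.** *An* adapted system *consists of finite lists $\mathcal C_1,\dots,\mathcal C_m$ of nonempty subsets of $\mathcal H$, with costs $c(C)\ge0$, such that*

$$\sum_{C\in\mathcal C_n}e^{-c(C)}\le1\quad\text{for each }n.$$

*The list $\mathcal C_n$ and its costs may depend on the sample only through $x_1,\dots,x_n$.*

We order the entries by concatenating the lists, and we treat different entries as distinct even if they are equal as sets. An entry $C$ of $\mathcal C_n$ has *depth* $n$, and we set

$$r(C)=\sqrt{\frac{c(C)}{2m}},\qquad e(C)=\frac nm+\sqrt{\frac{\ln[n(n+1)]}{2m}},\qquad t(C)=r(C)+2e(C).$$

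Fix a rule $w$ that picks an element from each nonempty subset of $\mathcal H$. Let $G$ be the set of multiples of $1/m$ in $[-1,2]$.

**Procedure 3.1.** *Estimation by elimination.*

1. *For every entry $A$ and $\alpha\in G$, form the* upper claim *$(A,\alpha)$, read as "all errors on $A$ are at most $\alpha$." For every entry $B$ and $\beta\in G$, form the* lower claim *$(B,\beta)$, read as "all errors on $B$ are at least $\beta$."*

2. *Say that these two claims* conflict *if $A\cap B\ne\emptyset$ and their* margin, *$\beta-t(B)-\alpha-t(A)$, is positive. List the conflicts by decreasing margin. Break ties by the position of $A$, then by the position of $B$, and then by $\alpha$.*

3. *Go through the list, skipping any conflict in which a claim has already been deleted. If*
$$f_{\rm emp}[\vec s,w(A\cap B)]\le\alpha+r(B)+e(A)+e(B), \tag{2}$$
*delete the lower claim. Otherwise, delete the upper claim.*

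4. *Let $f[\vec s,h]$ be the minimum of $\alpha+t(A)$ over the surviving upper claims with $h\in A$, truncated to $[0,1]$. If there is no such claim, let $f[\vec s,h]=1$.*

**Lemma 3.1.** *For every adapted system, every $P$, and every $\delta\in(0,1)$, the following holds with probability at least $1-\delta$. For all entries $C$ and all $h\in C$,*

$$\inf_{h'\in C}\mathrm{err}(P,h')-t(C)-u\ \le\ f[\vec s,h]\ \le\ \sup_{h'\in C}\mathrm{err}(P,h')+t(C)+u,$$

*where $u=\sqrt{\ln(2/\delta)/(2m)}+2/m$.*

**Proof:** See the Appendix.

The tests that are carried out depend on the data in a complicated way. However, as long as no true claim has been deleted, the first true opponent that a claim meets at a given depth is determined by $P$ and the lists. If that one test is accurate, the claim is deleted and meets no further opponents. Each set therefore contributes only two tests per depth to the union bound, however many other sets it intersects.

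# 4 An Adaptive Canonical Estimator

## 4.1 The Estimator and Its Accuracy

We apply Procedure 3.1 to all empirical covers at once. Let $\sigma_0=0$ and $\sigma_j=2^{-j}$ for $j\ge1$. A subset of the sample is paid for by a binomial coefficient, as in sample compression bounds ([12]).

**Procedure 4.1.** *The estimator $f_*$.*

1. *For each $n\le m$, nonempty $I\subseteq[n]$, and $j\ge0$, compute*
$$c=\ln\left[N_I(\sigma_j)\binom n{|I|}\,n\,(j+1)(j+2)\right].$$
*If $c\le2m$, use $(x_i)_{i\in I}$ to choose a cover of $\mathcal H$ by $N_I(\sigma_j)$ sets of $\rho_I$-diameter at most $\sigma_j$. Add each of these sets to $\mathcal C_n$ with cost $c$.*

2. *Run Procedure 3.1 with the loss $L/\lambda$, and let $f_*$ be $\lambda$ times its output.*

**Theorem 4.1.** *For every $P$, $m$, and $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$
\begin{aligned}
|f_*[\vec s,h]-\mathrm{err}(P,h)|\le{}&\ \omega_I(h,\sigma_j)+\lambda\sqrt{\frac{\ln\left[\binom n{|I|}N_I(\sigma_j)\right]}{2m}}\\
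&+4\lambda\left(\sqrt{\frac{\ln[(n+1)(j+2)/\delta]}{m}}+\frac nm\right)
\end{aligned}\tag{3}
$$

*simultaneously for all $h\in\mathcal H$, all $n\le m$, all nonempty $I\subseteq[n]$, and all $j\ge0$.*

**Proof:** We may take $\lambda=1$. The restriction $c\le2m$ makes the lists finite. They form an adapted system because

$$\sum_{j\ge0}\frac1{(j+1)(j+2)}\ \sum_{\emptyset\ne I\subseteq[n]}\frac1{n\binom n{|I|}}=1.$$

Fix $h,n,I,j$, and let $\Lambda=\ln[(n+1)(j+2)/\delta]$. We have

$$\ln[n(j+1)(j+2)]\le2\Lambda,\qquad\ln[n(n+1)]\le2\Lambda,\qquad\ln(2/\delta)\le\Lambda.$$

Hence the last two terms of (3) sum to at least the value of $t(C)+u$ for depth $n$ and cost $c$. If $c>2m$, this value exceeds one and (3) is trivial. Otherwise, $h$ belongs to a set $C$ of the chosen cover. All errors on $C$ are within $\omega_I(h,\sigma_j)$ of $\mathrm{err}(P,h)$, so (3) holds on the event of Lemma 3.1. □

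The right side of (3) may be minimized separately for each $h$, with knowledge of $P$ and of the sample. Taking $I=[n]$ removes the binomial coefficient and gives the leading terms of (1). In particular, if $|Z|=K$, then with probability at least $1-\delta$,

$$\|f_*-\mathrm{err}\|\le\min_{n\le m}\left\{\omega_n(0)+\lambda\sqrt{\frac{n\ln K}{2m}}+4\lambda\left(\sqrt{\frac{\ln[2(n+1)/\delta]}m}+\frac nm\right)\right\}. \tag{4}$$

Other choices of $I$ can do much better.

**Example 4.1.** $f_*$ may converge faster than every $f_{\rm ce}$.

Let $X$ be the disjoint union of $[0,1]$ and $\{0,1\}^{\mathbb N}$. Under $P$, the point $x$ is uniform on $[0,1]$ with probability $1/2$, and is otherwise a sequence of independent fair bits. All labels are $0$. Take $Z=\{0,1\}$, with $L$ and $d$ the absolute difference. For $a\in[0,1]$ and $i\in\mathbb N$, let $h_{a,i}$ equal $1(x\le a)$ on the interval and the $i$th bit on sequences. Then $\mathrm{err}(P,h_{a,i})=a/2+1/4$. The empirical estimator fails, since almost surely some bit is zero on all observed sequences.

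Take $n=\lceil\sqrt{m\ln m}\,\rceil$. With probability tending to one, the first $n$ points cut $[0,1]$ into gaps of length $O(\ln n/n)$. For $h_{a,i}$, let $I$ index the one or two of these points that bound the gap containing $a$. Then $\omega_I(h_{a,i},0)=O(\ln n/n)$ and $N_I(0)\le4$. By (3) with $\delta=1/m$,

$$\|f_*-\mathrm{err}\|=O\left(\sqrt{\ln m/m}\right)$$

with probability tending to one.

For binary hypotheses and large $m$, $f_{\rm ce}$ keeps one representative of each pattern on the first $n$ points, for some prescribed $n=n(m)\le m/2$. Some gap has length at least $1/(n+1)$, so its error is at least $1/(4n+4)$. If $n\le m^{1/3}$, this is at least of order $m^{-1/3}$.

Suppose instead that $n>m^{1/3}$. With probability tending to one, at least $n/3$ of the first $n$ points are sequences. All bit patterns occur on them, so there are at least $2^{n/3}$ representatives with distinct indices $i$. Condition on everything except the bits of the second subsample. The representatives' estimates are then independent. Each is a constant plus $(m-n)^{-1}$ times a symmetric binomial variable, with a number of trials that is of order $m$ with high probability. By Lemma A.1, each misses its target by at least $\kappa m^{-1/3}$ with probability at least $\exp(-O(\kappa^2m^{1/3}))$. For a small constant $\kappa$, one of them does so with probability tending to one. Thus every choice of $n(m)$ leaves an error at least of order $m^{-1/3}$. □

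## 4.2 Characterizing Smooth Simultaneous Estimation

Theorem 4.1 yields the equivalence in [2] under the following two assumptions. The first holds for bounded losses, and the second holds for totally bounded $Z$.

**Assumption 4.1.** *The losses are uniformly integrable:*

$$\psi(\lambda):=\sup_{P\in\mathcal P,\,h\in\mathcal H}E_P(L(h(x),y)-\lambda)^+\to0\quad\text{as }\lambda\to\infty.$$

**Assumption 4.2.** *For each $n$ and $\sigma>0$, $\ \sup_{P\in\mathcal P}P^n[N_{[n]}(\sigma)>M]\to0$ as $M\to\infty$.*

If $L$ is unbounded, we run Procedure 4.1 on the loss $\min(L,\lambda)$ with $\lambda=m^{1/4}$.

**Theorem 4.2.** *Under Assumptions 4.1 and 4.2, these three statements are equivalent.*

*(i) Some smooth estimator simultaneously estimates $(\mathcal P,\mathcal H)$.*

*(ii) $(\mathcal P,\mathcal H)$ can be empirically covered.*

*(iii) $f_*$ is smooth and simultaneously estimates $(\mathcal P,\mathcal H)$.*

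**Proof:** Clearly (iii) implies (i). That (i) implies (ii) follows as in [2]. If a smooth estimator has error at most $\epsilon$ on $n$ points and its smoothness event holds with $\theta=\epsilon$, then $\omega_n(\sigma)\le3\epsilon$ for $\sigma<\sigma(\epsilon,n)$.

Assume (ii), and fix $\epsilon,\delta>0$. Choose $n$, $j\ge1$, and $M$ so that, for every $P\in\mathcal P$, both $\omega_n(\sigma_j)\le\epsilon$ and $N_{[n]}(\sigma_j)\le M$ hold with probability at least $1-\delta$. Truncation changes errors and oscillations by at most $\psi(m^{1/4})$. By (3), with probability at least $1-2\delta$,

$$\|f_*-\mathrm{err}\|\le\epsilon+2\psi(m^{1/4})+O(m^{-1/4}),$$

where the implied constant does not depend on $P$. Thus $f_*$ simultaneously estimates $(\mathcal P,\mathcal H)$.

For large $m$, $\rho_{[m]}\le m^{-2}$ implies $\rho_{[n]}\le\sigma_j$. Hence $\omega_m(m^{-2})\to0$ in probability, uniformly in $P$. By the triangle inequality, $f_*$ is smooth with $\sigma(\theta,m)=m^{-2}$. □

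# 5 Optimality

We now show that the leading terms of (4) cannot be improved. The lower bounds apply to all estimators, smooth or not, including those designed for the family of distributions at hand.

Fix $b\ge1$ and $K=2^b$. In the *coordinate problem*, $Z=\{0,1\}^b$ carries the discrete metric, $X=Z^{\mathbb N}$, and $\mathcal H$ consists of the coordinate maps. The labels are binary, and $L(z,y)=|z_1-y|$, where $z_1$ is the first bit of $z$. For $b=1$, this is essentially the class of binary digits in Example 5.2 of [2].

## 5.1 The Exact Constants

Let $\mathcal P(n,\eta)$ be the set of distributions with $P^n[\omega_n(0)>\eta]\le1/n$.

**Theorem 5.1.** *In the coordinate problem, let $n=n(m)\to\infty$ with $n/m\to0$, and let $\eta=\eta(m)\in[0,1/8]$ be arbitrary. Put*

$$\epsilon_m=\eta+\sqrt{\frac{n\ln K}{2m}}.$$

*Then, for every $\gamma\in(0,1)$,*

$$\lim_{m\to\infty}\ \sup_{P\in\mathcal P(n,\eta)}P^m\big[\|f_*-\mathrm{err}\|>(1+\gamma)\epsilon_m\big]=0, \tag{5}$$

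$$\liminf_{m\to\infty}\ \inf_g\sup_{P\in\mathcal P(n,\eta)}P^m\big[\|g-\mathrm{err}\|\ge(1-\gamma)\epsilon_m\big]\ge\frac12. \tag{6}$$

**Proof:** See the Appendix.

The theorem permits any ratio between the two terms of $\epsilon_m$, so it is their sum that is unavoidable. Since $f_*$ depends on neither $n$ nor $\eta$, ignorance of these quantities costs nothing to first order.

## 5.2 Rates of Convergence

Next we constrain the oscillation at all sample sizes together.

**Theorem 5.2.** *In the coordinate problem with $b=1$, let $1\ge\eta_1\ge\eta_2\ge\dots>0$ satisfy $\eta_{n+1}\ge\eta_n/2$. Let $\mathcal P$ consist of the distributions with $E\,\omega_n(0)\le\eta_n$ for every $n$, and put $R_m=\min_{n\ge1}(\eta_n+\sqrt{n/m})$. There are absolute constants $c_1,c_2>0$ such that, for $m\ge\eta_1^{-2}$,*

$$c_1R_m\le\inf_g\sup_{P\in\mathcal P}E\|g-\mathrm{err}\|\le\sup_{P\in\mathcal P}E\|f_*-\mathrm{err}\|\le c_2R_m.$$

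**Proof:** See the Appendix.

For instance, when $\eta_n$ is of order $n^{-a}$, the optimal rate is $m^{-a/(2a+1)}$. The same estimator attains it for every $a>0$.

# 6 Concluding Remarks

An empirical cover need not be chosen before the data are seen, and it need not be the same for all hypotheses. By reconciling all covers through elimination, one estimator attains the bound supplied by the best of them, and the two leading constants are exact in the worst case.

Lemma 3.1 makes no use of smoothness or of the pseudometric $d$. Other sample-dependent sets, such as the cells of the product grids in [7], can therefore be added to the lists. We have not characterized the pairs that are estimable only by nonsmooth estimators. Nor do we claim optimality for each individual family $\mathcal P$, since a known distribution requires no data at all. Finally, Procedure 4.1 may handle exponentially many sets, and it would be useful to find classes for which it can be carried out efficiently.

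# Appendix

**Proof of Lemma 3.1.** We omit $P$ and $\vec s$ from the notation. Let $v$ be $\sqrt{\ln(2/\delta)/(2m)}$ rounded up to a multiple of $1/m$. If $v>1$, the lemma is trivial, so assume $v\le1$. For each entry $C$, define

$$\alpha(C)=\frac1m\Big\lceil m\sup_C\mathrm{err}\Big\rceil+v,\qquad\beta(C)=\frac1m\Big\lfloor m\inf_C\mathrm{err}\Big\rfloor-v.$$

Both numbers lie in $G$. Call an upper claim $(A,\alpha)$ *safe* if $\alpha\ge\alpha(A)$, and a lower claim $(B,\beta)$ *safe* if $\beta\le\beta(B)$.

*The critical tests.* Given an entry $B$ and a depth $n$, consider the entries of $\mathcal C_n$ that meet $B$. If there are any, let $A_n(B)$ be the first one that minimizes $\alpha(A)+t(A)$. Similarly, among the entries of $\mathcal C_n$ that meet $A$, let $B_n(A)$ be the first one that maximizes $\beta(B)-t(B)$.

Write $w=w(A\cap B)$, and let $\mathcal E$ be the event that, for all $n$,

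$$f_{\rm emp}[w]\le\mathrm{err}(w)+r(B)+e(A)+e(B)+v\quad\text{whenever }A=A_n(B), \tag{7}$$

$$f_{\rm emp}[w]\ge\mathrm{err}(w)-r(A)-e(A)-e(B)-v\quad\text{whenever }B=B_n(A). \tag{8}$$

Fix depths $n,n'$, and condition on the first $\max(n,n')$ labeled points. This fixes each $B\in\mathcal C_{n'}$, its cost, the entry $A_n(B)$, and the corresponding $w$. These points contribute at most $(n+n')/m$ to $f_{\rm emp}[w]-\mathrm{err}(w)$. By Hoeffding's inequality ([13]), the other points contribute more than $z$ with probability at most $e^{-2mz^2}$. Take

$$z=r(B)+\sqrt{\frac{\ln[n(n+1)]}{2m}}+\sqrt{\frac{\ln[n'(n'+1)]}{2m}}+v.$$

Since $z^2$ is at least the sum of the squares of its four terms, (7) fails for $B$ and $n$ with conditional probability at most

$$\frac{e^{-c(B)}}{n(n+1)\,n'(n'+1)}\cdot\frac\delta2.$$

Sum over $B\in\mathcal C_{n'}$, remove the conditioning, and sum over $n$ and $n'$. The total is at most $\delta/2$. The same argument applies to (8), so $\mathcal E$ has probability at least $1-\delta$.

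Assume from now on that $\mathcal E$ occurs. When a conflict between $(A,\alpha)$ and $(B,\beta)$ is tested, two facts hold.

(a) If the upper claim is safe and $A=A_n(B)$ for some $n$, the lower claim is deleted. Indeed, $\mathrm{err}(w)+v\le\alpha$, so (7) gives (2).

(b) If the lower claim is safe and $B=B_n(A)$ for some $n$, the upper claim is deleted. Indeed, (8) and the positivity of the margin give

$$f_{\rm emp}[w]\ge\beta-r(A)-e(A)-e(B)>\alpha+r(B)+e(A)+e(B).$$

*No safe claim is deleted.* Suppose otherwise, and consider the first such deletion. Assume first that it removes an upper claim $(A,\alpha)$ of depth $n$, in a conflict with $(B,\beta)$. Let $A^*=A_n(B)$. Then

$$\alpha(A^*)+t(A^*)\le\alpha(A)+t(A)\le\alpha+t(A).$$

Thus the safe claim $(A^*,\alpha(A^*))$ conflicts with $(B,\beta)$, with at least as large a margin. If the margins are equal, then $\alpha=\alpha(A)$ and $A$ is also a minimizer, so $A^*$ is $A$ or precedes it. In all cases this conflict is the current one or an earlier one.

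Both of its claims were present when it was reached, because no safe claim had yet been deleted and $(B,\beta)$ survived until the current conflict. By (a), it resulted in the deletion of $(B,\beta)$. If it is an earlier conflict, this contradicts the survival of $(B,\beta)$. If it is the current one, this contradicts the deletion of $(A,\alpha)$.

If the first safe claim deleted is a lower claim $(B,\beta)$ of depth $n$, the same argument applies with $B^*=B_n(A)$ and fact (b).

*The estimates.* Let $h\in C$. The upper claim $(C,\alpha(C))$ survives, so $f[h]\le\alpha(C)+t(C)$. The lower claim $(C,\beta(C))$ also survives, and no two survivors conflict. Hence every surviving upper claim $(A,\alpha)$ with $h\in A$ satisfies $\alpha+t(A)\ge\beta(C)-t(C)$, which gives $f[h]\ge\beta(C)-t(C)$. Truncation to $[0,1]$ preserves both bounds, since the upper bound is nonnegative and the lower bound is at most one. Finally, $v+1/m\le u$. □

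We shall need the following case of Kolmogorov's lower exponential inequality (see [14], Lemma 8.1).

**Lemma A.1.** *For each $\gamma>0$ there is $C_\gamma<\infty$ with the following property. Let $\chi_i$ be independent fair signs, let $|a_i|\le1$, and let $V=\sum a_i^2$. If $C_\gamma\le z\le\sqrt V/C_\gamma$, then*

$$\Pr\Big[\sum a_i\chi_i>z\sqrt V\Big]\ge e^{-(1+\gamma)z^2/2}.$$

**Proof of Theorem 5.1.** Apply (4) with $\delta=1/n$. Its last term is $o(\sqrt{n/m})$, which proves (5).

For (6), fix $\gamma\in(0,1/5)$. It suffices to prove the bound with $1-4\gamma$ in place of $1-\gamma$. We construct a problem with finitely many hypotheses and a prior on its distributions. To transfer it to the coordinate problem, map each point to the list of values of the hypotheses, repeating the last value forever. This preserves errors and oscillations, and it gives the estimator no additional information.

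The problem has two regions. A random affine code on the first forces the sampling term. A sparse mixture on the second forces the approximation term, by a second-moment argument familiar from signal detection ([15]). A symmetry argument then shows that the two terms add.

*Step 1: One coin.* Draw $p$ from the $\mathrm{Beta}(\sqrt k,\sqrt k)$ distribution, and toss a coin of bias $p$ a total of $k$ times. Let $F$ be the posterior distribution function. Then $U=F(p)$ is uniform and independent of the tosses. Put $p'=F^{-1}(1-U)$. Given the tosses and the unordered pair $\{p,p'\}$,

$$p=\frac{p+p'}2+\xi R,\qquad R=\frac{|p-p'|}2,$$

where $\xi$ is a fair sign.

As $k\to\infty$, both parameters of the posterior Beta distribution are $(1+o(1))k/2$ in probability. The posterior, centered and scaled by $2\sqrt k$, therefore converges to the standard normal distribution $\Phi$. Its quantiles converge as well, so $2\sqrt k\,R\to|\Phi^{-1}(U)|$ in probability. By Fatou's lemma, $\liminf4kER^2\ge1$. Fix $k$ so large that

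$$4kER^2>1-\gamma\qquad\text{and}\qquad\frac{1+\gamma}{k\gamma^2}<\frac\gamma2. \tag{9}$$

*Step 2: The problem.* Put

$$\pi=1-4\eta\in[1/2,1],\qquad M=\lceil(1+\gamma)\pi m/k\rceil,\qquad D=\lfloor(1-\gamma)^2\pi nb\rfloor.$$

The domain is the disjoint union of $[M]$ and $\{0,1\}^J$, where $J$ will be chosen last. A *code* assigns to each $x\in[M]$ a $b\times D$ matrix $A_x$ and a vector $v_x$ of length $b$, both over $\mathbb F_2$. For now, all their entries are independent and uniform. For $a\in\mathbb F_2^D$ and $i\in[J]$, define

$$h_{a,i}(x)=A_xa+v_x\quad(x\in[M]),\qquad h_{a,i}(\zeta)=(\zeta_i,0,\dots,0)\quad(\zeta\in\{0,1\}^J).$$

A distribution is specified by $p\in[0,1]^M$, a sign $\kappa$, and a set $T\subseteq[J]$:

- With probability $\pi$, the point $x$ is uniform on $[M]$ and its label is Bernoulli$(p_x)$.
- With probability $4\eta$, the point $\zeta$ has independent bits with means $1/2+(\kappa/4)1(i\in T)$, and its label is $0$.

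Let $\chi_a(x)$ be $1$ or $-1$ according as the first bit of $A_xa+v_x$ is $0$ or $1$. Then

$$\mathrm{err}(P,h_{a,i})=\mu_a+\kappa\eta\,1(i\in T),\qquad\mu_a=\frac12+\frac\pi M\sum_x\chi_a(x)\Big(p_x-\frac12\Big). \tag{10}$$

Under the prior, each $p_x$ is $\mathrm{Beta}(\sqrt k,\sqrt k)$, the sign $\kappa$ is fair, and each $i$ belongs to $T$ with probability $q=J^{-2/3}$. All these choices are independent.

*Step 3: Membership in $\mathcal P(n,\eta)$.* Each of the first $n$ draws is a new point of $[M]$ with conditional probability at least $\pi(1-n/M)$, and $n/M\to0$. Except with probability exponentially small in $n$, at least $(1-\gamma)\pi n$ distinct points of $[M]$ are therefore seen. In that case, their matrices have a common nonzero null vector with probability at most

$$2^{D-(1-\gamma)\pi nb}\le2^{-\gamma(1-\gamma)n/2}.$$

Call a code *good* if, with probability at least $1-1/n$ over the first $n$ draws, there is no such null vector. By Markov's inequality, the random code is good with probability $1-o(1)$.

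When there is no such null vector, hypotheses that agree on the first $n$ points have the same $a$. By (10), their errors differ by at most $\eta$. For a good code, all our distributions thus belong to $\mathcal P(n,\eta)$, whatever the value of $J$.

*Step 4: The first region.* Generate an infinite sequence of labels for each $x\in[M]$, to be used in order on visits to $x$. Call $x$ *light* if it is visited at most $k$ times among the $m$ draws. Let $W$ consist of the following information:

- which draws fall in $[M]$, and at which points;
- for each light $x$, its first $k$ labels and the unordered pair of Step 1;
- for every other $x$, all its labels and the value $p_x$.

The part of the labeled sample that lies in $[M]$ is a function of $W$. For light $x$, let $\xi_x$ and $R_x$ be as in Step 1. Given $W$, the $\xi_x$ are independent fair signs, and

$$\mu_a=\bar\mu_a+\Delta_a,\qquad\Delta_a=\frac\pi M\sum_{x\text{ light}}\chi_a(x)\xi_xR_x,$$

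where $\bar\mu_a$ and the $R_x$ are determined by $W$ and the code.

The number of visits to a point is binomial with mean at most $k/(1+\gamma)$. By Chebyshev's inequality and (9), a point is light with probability greater than $1-\gamma/2$. Changing one draw changes the number of light points by at most one, and $M\ge m/(2k)$. The bounded differences inequality shows that at least $(1-\gamma)M$ points are light with probability $1-o(1)$. Given the visits, the $R_x$ are independent copies of $R$. By (9) and the law of large numbers, with probability $1-o(1)$,

$$V:=\sum_{x\text{ light}}R_x^2\ge(1-\gamma)^2\frac M{4k}. \tag{11}$$

Condition on $(W,\xi)$ satisfying (11). The code is independent of $(W,\xi)$, and the vectors $\chi_a$ are uniform and pairwise independent. Let $z=(1-\gamma)\sqrt{2D\ln2}$. Since $n\to\infty$ and $n/m\to0$, we have $z\to\infty$ and $z/\sqrt V\to0$. By Lemma A.1, for large $m$ each of the $2^D$ events $\{\Delta_a>(\pi/M)z\sqrt V\}$ has probability at least $2^{-(1-\gamma)D}$. These events are pairwise independent, so by Chebyshev's inequality one of them occurs with probability at least $1-2^{-\gamma D}$. Moreover,

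$$\frac\pi Mz\sqrt V\ge\pi(1-\gamma)^2\sqrt{\frac{D\ln2}{2kM}}=(1+o(1))\,\frac{\pi(1-\gamma)^3}{\sqrt{1+\gamma}}\sqrt{\frac{n\ln K}{2m}}.$$

For large $m$, this exceeds

$$\tau:=\pi(1-4\gamma)\sqrt{\frac{n\ln K}{2m}}.$$

By averaging over codes and using Step 3, we can fix a good code for which

$$\Pr\big[\max_a\Delta_a\ge\tau\big]=1-o(1). \tag{12}$$

*Step 5: The second region.* Keep $m$ and the code fixed, and let $J\to\infty$. Let $\Xi$ be the array whose rows are the observed points of $\{0,1\}^J$. Any estimator $g$ is a function of $(W,\Xi)$. Let $g_a$ be a median of the numbers $g[\vec s,h_{a,i}]$, $i\in[J]$.

Given $(W,\xi,\kappa)$, the pairs formed by the $i$th column of $\Xi$ and $1(i\in T)$ are independent over $i$. For $i\in T$, the likelihood ratio of the column with respect to fair bits lies in $[2^{-m},(3/2)^m]$. Its second moment under fair bits is at most $(5/4)^m$. We draw two conclusions, both uniform in $g$.

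First, given $(W,\xi,\kappa,\Xi)$, the events $\{i\in T\}$ are independent, and each has probability at least $q3^{-m}$. For each $a$, at least $J/2$ indices satisfy $\kappa(g[\vec s,h_{a,i}]-g_a)\le0$. Except with probability at most $2^D\exp(-q3^{-m}J/2)\to0$, the set $T$ contains such an index for every $a$. In that case, (10) gives

$$\|g-\mathrm{err}\|\ge\eta+\max_a\big[\kappa\Delta_a+\kappa(\bar\mu_a-g_a)\big]. \tag{13}$$

Second, given $(W,\xi,\kappa)$, the $\chi^2$-divergence of the law of $\Xi$ from the law of fair bits is at most

$$\big(1+q^2(5/4)^m\big)^J-1\to0.$$

In bounding the distribution of the maximum in (13), we may therefore replace $\Xi$ by fair bits at a vanishing cost in total variation.

After this replacement, $(\kappa,\xi)$ is uniform given $(W,\Xi)$. The map $(\kappa,\xi)\mapsto(-\kappa,-\xi)$ preserves every $\kappa\Delta_a$, and hence preserves the first maximizer $a^*$ of $\kappa\Delta_a$. It reverses the sign of $\kappa(\bar\mu_{a^*}-g_{a^*})$. The maximum in (13) is thus at least $\tau$ with probability at least

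$$\tfrac12\Pr\big[\max_a\kappa\Delta_a\ge\tau\big]=\tfrac12\Pr\big[\max_a\Delta_a\ge\tau\big].$$

Choose $J=J(m)$ sufficiently large. By (12), every estimator has error at least $\eta+\tau$ with probability at least $1/2-o(1)$ under the prior. The same is then true for some $P\in\mathcal P(n,\eta)$. Finally, once $\sqrt{n\ln K/(2m)}\le\gamma$, the identity $\pi=1-4\eta$ gives $\eta+\tau\ge(1-4\gamma)\epsilon_m$. □

**Proof of Theorem 5.2.** Fix $n\le m$. Integrating the tail bound (4) gives

$$E\|f_*-\mathrm{err}\|\le\eta_n+c_2\sqrt{n/m}$$

for an absolute constant $c_2\ge1$. For $n>m$, this inequality is trivial. The upper bound follows.

For the lower bound, let $D$ be the largest integer with $\eta_D\ge\sqrt{D/m}$. Then $1\le D\le m$ and

$$R_m\le2\sqrt{(D+1)/m}\le3\sqrt{D/m}.$$

Put $\theta=\frac14\sqrt{D/m}$ and $N=2^{D+1}$. For $i\in[N]$, define $P_i$ as follows. The label is $0$. The first $N$ coordinates are independent bits, all fair except the $i$th, which has mean $1/2+\theta$. All later coordinates copy the first.

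The oscillation $\omega_n(0)$ equals $\theta$ if the $i$th coordinate agrees with a fair one on all $n$ points, and it equals zero otherwise. Hence

$$E\,\omega_n(0)\le\theta\min(1,2^{D+1-n})\le\eta_n,$$

where we used $\theta\le\eta_D/4$, monotonicity for $n\le D$, and $\eta_n\ge2^{D-n}\eta_D$ for $n>D$. So each $P_i$ belongs to $\mathcal P$.

The Kullback–Leibler divergence of $P_i^m$ from the corresponding law with $N$ fair bits is at most $4m\theta^2=D/4$. By Fano's inequality, a uniformly chosen $i$ can be identified with probability at most

$$\frac{D/4+\ln2}{(D+1)\ln2}<0.7.$$

An estimate with error less than $\theta/2$ identifies $i$. Every estimator therefore has expected error at least $0.15\,\theta\ge R_m/80$ under some $P_i$. □

# References

[1] V. N. Vapnik and A. Ya. Chervonenkis, "On the uniform convergence of relative frequencies of events to their probabilities," *Theory of Probability and Its Applications*, vol. 16, no. 2, pp. 264–280, 1971.

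[2] K. L. Buescher and P. R. Kumar, "Learning by canonical smooth estimation, Part I: Simultaneous estimation," *IEEE Transactions on Automatic Control*, vol. 41, no. 4, pp. 545–556, 1996.

[3] K. L. Buescher and P. R. Kumar, "Learning by canonical smooth estimation, Part II: Learning and choice of model complexity," *IEEE Transactions on Automatic Control*, vol. 41, no. 4, pp. 557–569, 1996.

[4] G. Lugosi and A. B. Nobel, "Adaptive model selection using empirical complexities," *The Annals of Statistics*, vol. 27, no. 6, pp. 1830–1864, 1999.

[5] M. Hopkins, D. M. Kane, S. Lovett, and G. Mahajan, "Do PAC-learners learn the marginal distribution?" arXiv:2302.06285, 2023.

[6] T. Devale, P. Devulapalli, and S. Hanneke, "Uniform convergence beyond Glivenko-Cantelli," arXiv:2510.21506, 2025.

[7] R. Holzman, S. Moran, and A. Shlimovich, "Uniform laws of large numbers in product spaces," arXiv:2603.24493, 2026.

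[8] Y. G. Yatracos, "Rates of convergence of minimum distance estimators and Kolmogorov's entropy," *The Annals of Statistics*, vol. 13, no. 2, pp. 768–774, 1985.

[9] A. Goldenshluger and O. Lepski, "Structural adaptation via $L_p$-norm oracle inequalities," *Probability Theory and Related Fields*, vol. 143, pp. 41–71, 2009.

[10] S. Mahalanabis and D. Štefankovič, "Density estimation in linear time," arXiv:0712.2869, 2007.

[11] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Transactions on Information Theory*, vol. 37, no. 4, pp. 1034–1054, 1991.

[12] S. Floyd and M. Warmuth, "Sample compression, learnability, and the Vapnik-Chervonenkis dimension," *Machine Learning*, vol. 21, pp. 269–304, 1995.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

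[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*. Berlin: Springer-Verlag, 1991.

[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. New York: Springer-Verlag, 2003.
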